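# Optimal Sample Complexity Exponents for a Class of Nonlinear Continuous-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of $\theta$ in $y^{(m)}=\theta^\intercal\phi(y,\dots,y^{(m-1)})$ from $n$ noisy samples of $y$, where $\phi$ is $\alpha$-Hölder and the noise has only two moments. Kuang and Lin bounded the mean absolute error by $O(n^{-\alpha/(2m+3)})$. For independent noise, we determine the best possible exponent for every $m$ and $\alpha$. It is $1/2$ for $m=1$ and $\alpha/2$ for $m=2$. For $m\ge3$ it is $3\alpha/(2m+3)$ if $\alpha\le1/2$, and $\alpha(2-\alpha)/((2m+1)(1-\alpha)+2\alpha)$ if $\alpha\ge1/2$. One estimator attains these exponents without knowing $\alpha$, the noise level, or a bound on $\theta$. Minimax lower bounds match up to a constant when $m\le2$ or $\alpha=1$, and up to $(\log n)^\alpha$ otherwise.

## 1. Introduction

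Many constitutive laws are not Lipschitz. A draining tank obeys $\dot x=-k\sqrt x$, and a mass on a power-law damper obeys $\ddot x=-k\operatorname{sgn}(\dot x)|\dot x|^\alpha$. In both, the constant to be measured enters linearly. In the second, the rough nonlinearity acts on a velocity that a position sensor does not report.

Kuang and Lin (2024) gave a finite-sample guarantee for equations of this type, of any order $m$, along sufficiently smooth trajectories. Their main theorem bounds the mean absolute error by $O(n^{-\alpha/(2m+3)})$. We multiply this exponent by at least $5/2$, and by at least $3$ when $m\ge2$. We then show that it cannot be raised further.

## 2. Problem statement

Rescale time to $[0,1]$. For a function $f$, write $\xi_f=(f,f',\dots,f^{(m-1)})$. The output $y\in C^m[0,1]$ and the data satisfy

$$
y^{(m)}(t)=\theta^\intercal\phi(\xi_y(t)),\qquad z_i=y(i/n)+w_i,\quad i=1,\dots,n. \tag{1}
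$$

The map $\phi:\mathbb R^m\to\mathbb R^p$ is known. The parameter $\theta\in\mathbb R^p$ and the initial state are unknown. Solutions need not be unique, and $y$ may be any one of them.

Fix $0<\alpha\le\beta\le1$ and $K\ge1$.

**Assumption 1.** $\|\phi(x)-\phi(x')\|\le K\|x-x'\|^\alpha$ for all $x,x'$.

**Assumption 2.** $|y^{(m)}(t)-y^{(m)}(t')|\le K|t-t'|^\beta$ for all $t,t'$.

**Assumption 3.** The $w_i$ are independent and centered, with variances at most $K^2$. Their laws may depend on $i$ and on the system.

**Assumption 4.** $\int_0^1\phi(\xi_y)\phi(\xi_y)^\intercal\,dt\succeq K^{-2}I_p$.

A system is *$K$-admissible* if these assumptions hold and $\|\theta\|$, $\|\xi_y(t)\|$ and $\|\phi(\xi_y(t))\|$ are at most $K$ for all $t$. When $m\le2$ we also require $\theta=0$ or $\|\theta\|\ge1/K$. Any fixed system meets these extra conditions once $K$ is large, and our estimator does not use $K$.

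The setting of Kuang and Lin is $\beta=1$. At the other end, $\beta=\alpha$, Assumption 2 follows from (1) after enlarging $K$, so it imposes nothing. Assumption 4 is the limiting form of their rank condition on the regressor matrix. Their variance calculation needs only uncorrelated noise, a case we treat in Proposition 4.

**Problem 1.** Find the largest $\rho$ for which some estimator has $\mathbb E\|\hat\theta-\theta\|\le n^{-\rho+o(1)}$ uniformly over $K$-admissible systems, for each $K$.

## 3. Related work

### 3.1 Plug-in bounds do *not* solve Problem 1

The closest work is Kuang and Lin (2024), which estimates the derivatives of $y$, inserts them into $\phi$, and applies ridge regression. Better filters would improve that bound, but only so far. From Assumption 2 alone with $\beta=1$, the optimal rate for estimating $y^{(m-1)}$ is $n^{-2/(2m+3)}$ (Stone, 1982). Passing this through Assumption 1 gives the exponent $2\alpha/(2m+3)$, which is below the optimum for every $m$ and $\alpha$.

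Later bias corrections require three derivatives of $\phi$ (Kuang and Lin, 2025a), or Lipschitz features and sub-Gaussian noise (Kuang and Lin, 2025b).

### 3.2 Root-$n$ theory does *not* solve Problem 1

Nonlinear least squares attains $n^{-1/2}$ in regular models (Jennrich, 1969; Wu, 1981). So do direct estimators for smooth, fully observed first-order systems (Gugushvili and Klaassen, 2012; Dattner and Klaassen, 2015). Tan et al. (2024) reach this rate at higher order when the derivatives enter linearly and the nonlinearity is twice differentiable. Vujačić and Dattner (2016) prove consistency under partial observation.

Our rate at $\alpha=1$ is the one this literature leads one to expect. Our subject is $\alpha<1$, where we show that a uniform root-$n$ rate is impossible once $m\ge2$.

### 3.3 Learning the vector field does *not* solve Problem 1

Schötz and Siebel (2024) and Pan and Bölcskei (2026) study recovery of an unknown vector field, including over Hölder classes. Our field is known up to $\theta$. A lower bound must therefore fit all the competing trajectories into a single $\phi$.

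## 4. A comparison-based approach

Take two solutions whose parameters are $\Delta$ apart, and let $g$ be their difference. On some interval of fixed length, the parameter gap pushes $g^{(m-1)}$ in one direction. The roughness of $\phi$ can cancel this push only where the states are about $\Delta^{1/\alpha}$ apart or more. If the lower derivatives of $g$ are smaller than that, then $g^{(m-1)}$ crosses a band around zero at most once. It cannot oscillate, so its integral $g^{(m-2)}$ must reveal the gap.

Thus the parameter error is controlled by derivatives of order at most $m-2$, although $\phi$ depends on order $m-1$. For $m\le2$, using the output as the independent variable gives a further gain. For $m\ge3$, the equation bounds $g^{(m)}$ in terms of lower derivatives, and feeding this back improves the rate when $\alpha$ is large.

### 4.1 Contributions

**A stability inequality and an estimator that exploits it** (Theorems 1 and 2). The one-way crossing is a form of the classical scalar comparison principle (Walter, 1970). Our data-fit criterion adapts the multiresolution norm of Nemirovski (1985); see also Grasmair, Li and Munk (2018). We replace its averages by medians of means (Nemirovski and Yudin, 1983), which Ben-Hamou and Guyader (2023) have used in nonparametric regression.

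**A lower bound with the same exponent** (Theorem 3). We embed two families of trajectories in one Hölder vector field and keep them apart by a parity constraint. That they cannot be distinguished follows from moment matching, as in Lepski, Nemirovski and Spokoiny (1999), with the standard pair of even and odd binomial laws.

## 5. Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $x\wedge y$ for the minimum, and $x^+$ for the positive part. For functions on $[0,1]$, let $[g]_\eta$ be the $\eta$-Hölder seminorm, and set

$$
\|g\|_{(k)}=\max_{0\le\ell\le k}\|g^{(\ell)}\|_\infty,\qquad
\omega_h(g)=\sup_{0\le t\le1-h}\ \min_{[t,t+h]}|g|.
$$

Every interval of length at least $h$ thus contains a point where $|g|\le\omega_h(g)$. The positive constants $c,C,\varepsilon_0,h_0,n_0$ depend only on $m,\alpha,\beta,K$. The values of $c$ and $C$ may change between occurrences.

## 6. Solution to Problem 1

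### 6.1 Stability

**Theorem 1.** Let the system be $K$-admissible. For any $\vartheta\in\mathbb R^p$ and $f\in C^m[0,1]$, put

$$
g=f-y,\qquad \Delta=\|\vartheta-\theta\|,\qquad d=\|f^{(m)}-\vartheta^\intercal\phi(\xi_f)\|_\infty .
$$

(a) For every $m$, we have $\Delta\wedge1\le C\big(\|g\|_{((m-2)^+)}^\alpha+d\big)$.

(b) There are $\varepsilon_0,h_0>0$ such that $\|g\|_{(m-1)}\le\varepsilon_0$ implies

$$
\Delta\wedge1\le
\begin{cases}
C(\omega_{h_0}(g)+d),&m=1,\\
C(\omega_{h_0}(g)^\alpha+d),&m=2.
\end{cases}
$$

Appendix A contains the proof.

### 6.2 Estimation

For $j\ge0$, let $k_j=j+m+2$ and $N_j=\lfloor n2^{-j}/(2k_j)\rfloor$. We use only the levels $j$ with $N_j\ge1$. At level $j$, divide $(0,1]$ into $2^j$ equal half-open *windows*. In each window, fix $2k_j-1$ disjoint *blocks* of $N_j$ sampling times. For $e\in\mathbb R^n$, define

$$
W(e)=\max_j\ \max_{\text{windows of level }j}\ \sqrt{N_j}\ \operatorname*{median}_{\text{blocks }b}\Big|\frac1{N_j}\sum_{i/n\in b}e_i\Big|,
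$$

with $W=0$ if no level is used. Write $z-f$ for the vector $(z_i-f(i/n))_i$, and let

$$
J(\vartheta,f)=\|\vartheta\|+[f^{(m)}]_\beta+n\|f^{(m)}-\vartheta^\intercal\phi(\xi_f)\|_\infty+W(z-f). \tag{2}
$$

Enumerate the pairs consisting of a rational vector $\vartheta$ and a polynomial $f$ with rational coefficients. Let $(\hat\theta,\hat y)$ be the first pair with $J<1+\inf J$, where the infimum is over this list. This defines a measurable estimator that depends only on the data, $\phi$, $m$ and $\beta$.

For $\alpha<1$, put $s=\max\{\beta,\alpha/(1-\alpha)\}$. Define

$$
r_n=
\begin{cases}
n^{-1/2},&m=1\text{ or }\alpha=1,\\[2pt]
n^{-\alpha/2},&m=2,\\[2pt]
\left(\dfrac{\log n}{n}\right)^{\frac{\alpha(s+2)}{2m+2s+1}},&m\ge3\text{ and }\alpha<1.
\end{cases} \tag{3}
$$

**Theorem 2.** For every $K$-admissible system and every $n\ge2$,

$$
\mathbb E\|\hat\theta-\theta\|\le Cr_n .
$$

Taking $\beta=1$ gives the exponents in the abstract. If $m\le2$ or $\alpha\ge1/2$, then $r_n$ does not depend on $\beta$. In those cases the choice $\beta=\alpha$ removes the extra smoothness assumption at no cost in rate. Appendix B contains the proof.

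### 6.3 Optimality

**Theorem 3.** For each $m,\alpha,\beta$ there are a constant $K_0$ and a single map $\phi:\mathbb R^m\to\mathbb R$ with the following property. For $K\ge K_0$, independent $\mathcal N(0,1)$ noise, and all $n\ge n_0$,

$$
\inf_{\tilde\theta}\ \sup_{(\theta,y)}\ \mathbb E|\tilde\theta-\theta|\ \ge
\begin{cases}
c\,r_n,&m\le2\text{ or }\alpha=1,\\
c\,r_n(\log n)^{-\alpha},&\text{otherwise.}
\end{cases}
$$

The infimum is over all estimators, and the supremum is over $K$-admissible systems with this $\phi$. The bound remains true if $y$ is required to be the unique solution of its initial value problem.

Appendix C contains the proof. Theorems 2 and 3 together solve Problem 1. The lower bound concerns guarantees that are uniform over the class, and an individual system may be easier.

### 6.4 Uncorrelated noise

The exponent $\alpha/(2m+3)$ can also be beaten without independence.

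**Proposition 4.** Let $\beta=1$, and replace "independent" by "uncorrelated" in Assumption 3. There is an estimator whose mean absolute error is at most $Cn^{-3\alpha/(2m+4)}$ for $m\ge2$, and at most $Cn^{-\alpha/3}$ for $m=1$.

The proof is in Appendix B.4. We do not claim that these two rates are optimal.

## 7. Theoretical example

Consider a pendulum with power-law damping,

$$
\ddot y=\theta_1\sin y+\theta_2\operatorname{sgn}(\dot y)|\dot y|^\alpha,\qquad \theta_2\ne0,\quad \alpha<1 .
$$

Suppose it reverses direction at an interior time $t_*$, with $\ddot y(t_*)\ne0$. The feature vectors at $t_*$ and at a nearby time are linearly independent, so Assumption 4 holds. The third derivative does not exist at $t_*$, so the theorem of Kuang and Lin does not apply. Theorem 2 with $\beta=\alpha$ gives error $O(n^{-\alpha/2})$.

When $\beta=1$ and both theorems apply, the exponents change as follows.

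| | $\alpha=1/4$ | $\alpha=1/2$ | $\alpha=3/4$ |
|---|---|---|---|
| $m=1$ | $1/20\to1/2$ | $1/10\to1/2$ | $3/20\to1/2$ |
| $m=2$ | $1/28\to1/8$ | $1/14\to1/4$ | $3/28\to3/8$ |
| $m=3$ | $1/36\to1/12$ | $1/18\to1/6$ | $1/12\to15/52$ |

## 8. Conclusion

The cost of rough features depends on the order of the equation. At first order they do not affect the rate. At second order they raise the parametric rate to the power $\alpha$. From third order on, the problem is nonparametric in difficulty even with one unknown coefficient, and the exponent changes form at $\alpha=\beta/(1+\beta)$.

Two questions remain open. The exact logarithmic factor for $m\ge3$ is undetermined. Also, our estimator requires a global minimization, whereas that of Kuang and Lin is explicit. We do not give an efficient algorithm attaining (3).

## References

Ben-Hamou, A. and Guyader, A. (2023). On deviation probabilities in non-parametric regression with heavy-tailed noise. arXiv:2301.10498.

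Dattner, I. and Klaassen, C.A.J. (2015). Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. *Electron. J. Statist.* 9, 1939–1973.

Grasmair, M., Li, H. and Munk, A. (2018). Variational multiscale nonparametric regression: smooth functions. arXiv:1512.01068.

Gugushvili, S. and Klaassen, C.A.J. (2012). $\sqrt n$-consistent parameter estimation for systems of ordinary differential equations: bypassing numerical integration via smoothing. *Bernoulli* 18, 1061–1098.

Jennrich, R.I. (1969). Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* 40, 633–643.

Kuang, S. and Lin, X. (2024). Estimation sample complexity of a class of nonlinear continuous-time systems. arXiv:2312.05382.

Kuang, S. and Lin, X. (2025a). Debiasing continuous-time nonlinear autoregressions. arXiv:2504.05525.

Kuang, S. and Lin, X. (2025b). Instrumental variables system identification with $L^p$ consistency. arXiv:2511.09024.

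Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

McShane, E.J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 837–842.

Nemirovski, A. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* 23, 1–11.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Pan, Y. and Bölcskei, H. (2026). Recovering governing equations from solution data: identifiability bounds for linear and nonlinear ODEs. arXiv:2606.27285.

Schötz, C. and Siebel, M. (2024). Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993.

Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

Tan, J., Zhang, G., Wang, X., Huang, H. and Yao, F. (2024). Green's matching: an efficient approach to parameter estimation in complex dynamic systems. arXiv:2403.14531.

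Vujačić, I. and Dattner, I. (2016). Consistency of direct integral estimator for partially observed systems of ordinary differential equations linear in the parameters. arXiv:1602.05761.

Walter, W. (1970). *Differential and Integral Inequalities*. Springer.

Wu, C.F. (1981). Asymptotic theory of nonlinear least squares estimation. *Ann. Statist.* 9, 501–513.

## Appendix A. Proof of Theorem 1

### A.1 One-way crossing

**Lemma 5.** Let $u$ be $C^1$ on a closed interval of length $L\le1$, and let $\delta>0$. Suppose $u'\ge\delta$ wherever $|u|\le\delta$. Then $|u|\ge\delta L/4$ on a subinterval of length $L/4$.

*Proof.* The truncation $U=\max(-\delta,u\wedge\delta)$ is nondecreasing, and its slope is at least $\delta$ while $|U|<\delta$. If $u\ge0$ at the midpoint, then $U\ge\delta L/4$ on the last quarter. Otherwise $U\le-\delta L/4$ on the first quarter. ∎

We may assume $\Delta>0$. By Assumption 4, there are a time $t_0$ and a sign $\sigma\in\{\pm1\}$ with $\sigma(\vartheta-\theta)^\intercal\phi(\xi_y(t_0))\ge\Delta/K$. Let $\mathcal B(r)$ be the closed ball of radius $r$ about $\xi_y(t_0)$, and put $\kappa=(2K^2)^{-1/\alpha}$. Assumption 1 gives $\sigma(\vartheta-\theta)^\intercal\phi\ge\Delta/(2K)$ on $\mathcal B(\kappa)$. Hence, whenever $\xi_f(t)\in\mathcal B(\kappa)$ and $t'\in[0,1]$,

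$$
\sigma\big(f^{(m)}(t)-y^{(m)}(t')\big)\ge\frac{\Delta}{2K}-K\|\theta\|\,\|\xi_f(t)-\xi_y(t')\|^\alpha-d. \tag{A.1}
$$

Since $\xi_y$ is $2K^2$-Lipschitz, it stays in $\mathcal B(\kappa/2)$ on an interval $I$ of length $L=\kappa/(4K^2)$.

Put $D=\Delta\wedge1$. If $d\ge D/(8K)$, both parts of the theorem hold, so assume $d<D/(8K)$. Set $\delta=(c_1D)^{1/\alpha}$, where $c_1\le1$ is a small constant. Note that $\delta\le c_1D$.

### A.2 Part (a)

If $\|g\|_{((m-2)^+)}\ge\delta$, we are done. Otherwise let $u=\sigma g^{(m-1)}$. At each point of $I$ where $|u|\le\delta$, we have $\|\xi_g\|\le m\delta$. For small $c_1$ this puts $\xi_f$ in $\mathcal B(\kappa)$, and (A.1) with $t'=t$ gives

$$
u'\ge\frac{3D}{8K}-K^2(m\delta)^\alpha\ge\delta .
$$

By Lemma 5, $|g^{(m-1)}|\ge\delta L/4$ on an interval of length $L/4$. If $m=1$, this gives $\delta\le C\|g\|_\infty$. If $m\ge2$, the sign of $g^{(m-1)}$ is constant on that interval, and integration gives $2\|g^{(m-2)}\|_\infty\ge\delta L^2/16$. Raising to the power $\alpha$ proves (a). ∎

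### A.3 Part (b)

Let $m\le2$ and $\varepsilon_0\le\kappa/4$.

**The case $\theta=0$.** Here (A.1) gives $\sigma g^{(m)}\ge\Delta/(2K)-d$ on $I$. Take $h_0\le L/5$, and choose $m+1$ points in alternate fifths of $I$ at which $|g|\le\omega_{h_0}(g)$. The mean value theorem for divided differences gives a point of $I$ where $|g^{(m)}|\le C\omega_{h_0}(g)$. Since $\omega_{h_0}(g)\le1$, both claims follow.

From now on, $\|\theta\|\ge1/K$.

**An interval on which $y$ is monotone.** Assumption 4 gives $\|y^{(m)}\|_\infty\ge K^{-2}$. By Assumption 2, $|y^{(m)}|\ge K^{-2}/2$ on an interval of length $c$, so the oscillation of $y^{(m-1)}$ is bounded below by a constant. Therefore $\xi_y$ reaches the boundary of $\mathcal B(\kappa_1)$ for some constant $\kappa_1\in(0,\kappa/4]$.

Between $t_0$ and the nearest time at which this happens, one coordinate of $\xi_y$ changes by at least $\kappa_1/2$. If that coordinate is $y$, apply the mean value theorem. If it is $y'$, take one of the two endpoints. In either case there is a time at which $|y'|\ge\kappa_1/4$ and $\xi_y\in\mathcal B(\kappa/4)$. Both $y'$ and $\xi_y$ have Hölder constants at most $C$. So there is an interval $I'$ of constant length $L'>0$ on which

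$$
v:=\kappa_1/8\le|y'|\le K^2,\qquad \xi_y\in\mathcal B(\kappa/2).
$$

**Change of time.** Take $\varepsilon_0<vL'/3$. For $t$ in the middle third $I''$ of $I'$, there is a unique $\tau(t)\in I'$ with $y(\tau(t))=f(t)$. The function $\tau$ is $C^1$. With $u=f'-y'\circ\tau$,

$$
|\tau(t)-t|\le\frac{|g(t)|}{v},\qquad \tau'-1=\frac{u}{y'\circ\tau}. \tag{A.2}
$$

Take $h_0\le L'/36$. We claim that, for $\eta>0$,

$$
|u|\ge\eta\text{ on a subinterval of }I''\text{ of length }L'/12
\quad\Longrightarrow\quad \eta\le C\omega_{h_0}(g). \tag{A.3}
$$

On such a subinterval, $\tau(t)-t$ is monotone with slope at least $\eta/K^2$ in absolute value. The first and last thirds each contain a point where $|\tau(t)-t|\le\omega_{h_0}(g)/v$. Thus $\eta L'/(36K^2)\le2\omega_{h_0}(g)/v$, which proves (A.3).

**Order one.** Here $\xi_f(t)=\xi_y(\tau(t))$. By (A.1) with $t'=\tau(t)$, we have $\sigma u\ge3D/(8K)$ throughout $I''$. Now apply (A.3).

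**Order two.** Here $\xi_f(t)-\xi_y(\tau(t))=(0,u(t))$, and (A.2) gives

$$
u'=f''-y''\circ\tau-\frac{y''\circ\tau}{y'\circ\tau}\,u .
$$

For small $c_1$, (A.1) applies wherever $|u|\le\delta$, and it yields

$$
\sigma u'\ge\frac{3D}{8K}-K^2\delta^\alpha-\frac{K^2\delta}{v}\ge\delta .
$$

Apply Lemma 5 to $\sigma u$ on $I''$, and then apply (A.3). This gives $\delta\le C\omega_{h_0}(g)$, that is, $D\le C\omega_{h_0}(g)^\alpha$. ∎

## Appendix B. Proof of Theorem 2

### B.1 The residual criterion

**Lemma 6.**

(i) $\mathbb E\,W(w)^{m+3}\le C$.

(ii) For $n\ge n_0$, $n^{-1/2}\le h\le1$, and every continuous $f$,

$$
\omega_h(f-y)\le C\big(W(w)+W(z-f)\big)\sqrt{\frac{\log(e/h)}{nh}} .
$$

*Proof.* (i) By Chebyshev's inequality, a block mean of $w$ at level $j$ exceeds $xK/\sqrt{N_j}$ in absolute value with probability at most $x^{-2}$. For the median to exceed this value, at least $k_j$ of the $2k_j-1$ independent blocks must do so. Hence, for $x\ge4$,

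$$
\mathbb P(W(w)>xK)\le\sum_{j\ge0}2^j\,2^{2k_j-1}x^{-2k_j}\le(2/x)^{2m+4}.
$$

Since $m+3<2m+4$, the moment bound follows.

(ii) Choose $j$ with $h/4<2^{-j}\le h/2$. Then $k_j\le C\log(e/h)$. For $n\ge n_0$ this level is in use, and $N_j\ge n2^{-j}/(4k_j)$. Every closed interval of length $h$ contains a window of level $j$.

In that window, at least $k_j$ blocks have a mean of $w$ bounded in absolute value by $W(w)/\sqrt{N_j}$. The same holds for $z-f$ with the bound $W(z-f)/\sqrt{N_j}$. There are only $2k_j-1$ blocks, so some block has both properties. The mean of $f-y$ on that block is at most the sum of the two bounds in absolute value. By continuity, $f-y$ equals this mean somewhere in the window. ∎

### B.2 Interpolation

The next inequality is standard.

**Lemma 7.** Let $0\le k\le m$, $0<\eta\le1$, $g\in C^k[0,1]$, and $0<h\le1/(2k+2)$. For $0\le\ell\le k$,

$$
\|g^{(\ell)}\|_\infty\le Ch^{-\ell}\big(\omega_h(g)+h^{k+\eta}[g^{(k)}]_\eta\big).
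$$

*Proof.* Given $t$, take a subinterval of $[0,1]$ of length $(2k+2)h$ that contains $t$. It contains $k+1$ points, pairwise at least $h$ apart, at which $|g|\le\omega_h(g)$. Let $P$ be the Taylor polynomial of $g$ at $t$ of degree $k$. At those points, $|P|\le\omega_h(g)+Ch^{k+\eta}[g^{(k)}]_\eta$. Differentiating Lagrange's interpolation formula for $P$ now bounds $P^{(\ell)}(t)=g^{(\ell)}(t)$. ∎

### B.3 Bound on $\hat\theta-\theta$

The Bernstein polynomials of $y^{(m)}$ converge uniformly to $y^{(m)}$ and do not increase its Hölder seminorm. Integrate them $m$ times with the initial data of $y$. Then approximate their coefficients and $\theta$ by rationals. Since $\phi$ and $W$ are continuous, this shows $\inf J\le2K+W(w)$. Therefore

$$
J(\hat\theta,\hat y)\le V:=2K+1+W(w),\qquad \mathbb EV^{m+3}\le C .
$$

Use the notation of Theorem 1 with $(\vartheta,f)=(\hat\theta,\hat y)$. From (2),

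$$
\Delta\le2V,\qquad [g^{(m)}]_\beta\le2V,\qquad d\le V/n. \tag{B.1}
$$

The first bound settles any bounded range of $n$, so we take $n$ large. For fixed $b>0$, put $h_{n,b}=(\log n/n)^{1/(2m+2b+1)}$. Lemma 6 gives

$$
\omega_{h_{n,b}}(g)\le CVh_{n,b}^{m+b},\qquad
\omega_h(g)\le C_hVn^{-1/2}\quad\text{for each fixed }h. \tag{B.2}
$$

By Lemma 7 with $(k,\eta)=(m,\beta)$,

$$
\|g^{(\ell)}\|_\infty\le CVh_{n,\beta}^{m+\beta-\ell},\qquad 0\le\ell\le m. \tag{B.3}
$$

Let $E$ be the event $\{V\le n^{1/(2m+4)}\}$. Its complement contributes

$$
\mathbb E[\Delta\mathbf 1_{E^c}]\le2n^{-(m+2)/(2m+4)}\,\mathbb EV^{m+3}\le Cn^{-1/2}\le Cr_n .
$$

It remains to prove $\Delta\le CVr_n$ on $E$. We have $(1+\beta)/(2m+2\beta+1)>1/(2m+4)$. So (B.1) and (B.3) show that $\|g\|_{(m-1)}$ and $d$ tend to zero uniformly on $E$. For large $n$, we therefore have $\|g\|_{(m-1)}\le\varepsilon_0\wedge1$ on $E$, and also $\Delta<1$ by Theorem 1(a).

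**Case $m\le2$.** Combine Theorem 1(b) with the second bound in (B.2).

**Case $m\ge3$, $\alpha<1$, $s=\beta$.** Theorem 1(a) and (B.3) give $\Delta\le CVh_{n,\beta}^{\alpha(\beta+2)}=CVr_n$.

**The remaining cases with $m\ge3$.** Put $G=\|g\|_{(m-1)}\le1$. Subtracting the two differential equations, and then using Theorem 1(a), gives

$$
\|g^{(m)}\|_\infty\le C(\Delta+G^\alpha+d)\le C(G^\alpha+d). \tag{B.4}
$$

Lemma 7 with $(k,\eta)=(m-1,1)$ then yields, for $h\le1/(2m)$,

$$
G\le Ch^{1-m}\omega_h(g)+Chd+ChG^\alpha. \tag{B.5}
$$

If $\alpha=1$, fix $h$ so small that the last term is at most $G/2$. Then $G\le CVn^{-1/2}$, and Theorem 1(a) finishes this case.

Otherwise $s=\alpha/(1-\alpha)$, so $s+1=1/(1-\alpha)$ and $\alpha(s+1)=s$. Take $h=h_{n,s}$. Since $d\le Vh^s$, (B.5) becomes

$$
G\le CVh^{s+1}+ChG^\alpha .
$$

Either the last term is at most $G/2$, or $G\le(2Ch)^{s+1}$. In both cases $G\le CVh^{s+1}$. Now (B.4) gives $\|g^{(m)}\|_\infty\le CVh^s$. A second use of Lemma 7 gives $\|g\|_{(m-2)}\le CVh^{s+2}$. By Theorem 1(a),

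$$
\Delta\le CVh^{\alpha(s+2)}=CVr_n .
$$

Taking expectations proves Theorem 2. ∎

### B.4 Proof of Proposition 4

Let $h=1/\lceil n^{1/(2m+4)}\rceil$, and divide $(0,1]$ into windows of length $h$. In (2), replace $W(e)$ by $W_0(e)$, defined as $h^{-(m+1)}$ times the largest absolute window mean of $e$. Bounding the squared maximum by the sum of squares gives

$$
\mathbb EW_0(w)^2\le h^{-2m-3}K^2/\lfloor nh\rfloor\le C .
$$

With $V=2K+1+W_0(w)$, the bounds (B.1) still hold. By continuity, $\omega_{2h}(g)\le2Vh^{m+1}$. For large $n$, Lemma 7 gives $\|g^{(\ell)}\|_\infty\le CVh^{m+1-\ell}$. By Theorem 1(a),

$$
\Delta=\max(\Delta,1)\,(\Delta\wedge1)\le CV^2h^{\alpha(m+1-(m-2)^+)}.
$$

Take expectations. A bounded range of $n$ is again covered by $\Delta\le2V$. ∎

## Appendix C. Proof of Theorem 3

We use Le Cam's method. Let $P_0$ and $P_1$ be mixtures of data laws of admissible systems with parameters $\theta_0$ and $\theta_1$. Every estimator satisfies

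$$
\mathbb E_0|\tilde\theta-\theta_0|+\mathbb E_1|\tilde\theta-\theta_1|\ge|\theta_1-\theta_0|\,\big(1-\operatorname{TV}(P_0,P_1)\big).
$$

So the minimax risk is at least $|\theta_1-\theta_0|/4$ whenever $\operatorname{TV}(P_0,P_1)\le1/2$. We also use $\operatorname{TV}(\mathcal N(\mu,I),\mathcal N(\mu',I))\le\|\mu-\mu'\|/2$.

If $m=1$ or $\alpha=1$, take $\phi\equiv1$, $y=\theta t^m/m!$, and $\theta\in\{1,1+n^{-1/2}\}$. The mean vectors are at distance at most $1$, which proves the claim. From here on, $m\ge2$ and $\alpha<1$, and constants depend only on $m,\alpha,\beta$.

### C.1 Embedding trajectories in one vector field

**Lemma 8.** For each large $j$, let $\mathcal G_j^0$ and $\mathcal G_j^1$ be disjoint finite families of smooth functions on $[0,1]$. Let $0<\delta_j\le2^{-j}$ and $\epsilon_j\to0$. Suppose that every member $g$ satisfies

- (F1) $\|g\|_{(m)}\le C2^{-\alpha j}$ and $[g^{(m)}]_\beta\le C$.

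Suppose also that the difference $f$ of any two distinct members of $\mathcal G_j^0\cup\mathcal G_j^1$ satisfies, at every $t$,

- (F2) $|f^{(m)}(t)|\le C\|\xi_f(t)\|^\alpha$;
- (F3) $\min_{0\le\ell<m}|f^{(\ell)}(t)|\le\epsilon_j\|\xi_f(t)\|$;
- (F4) $\xi_f(t)\ne0$, and $\|\xi_f(t)\|\ge\delta_j$ if the members come from different families.

Then there are $\phi$ and $K_0$ such that, for all large $j$, $\nu\in\{0,1\}$ and $g\in\mathcal G_j^\nu$, the pair

$$
y(t)=e^t+1/j+g(t),\qquad \theta=1+\nu\delta_j^\alpha
$$

is $K_0$-admissible, and $y$ is the unique solution from its initial state.

*Proof.* Fix a large $j$. By (F1), the derivatives of orders $1,\dots,m$ of each such $y$ lie in $[1/2,3]$. Take two such pairs $(\theta,y)$ and $(\bar\theta,\bar y)$, possibly equal. Put $f=y-\bar y$ and $R=\|\xi_y(t)-\xi_{\bar y}(t')\|$. Then

$$
\|\xi_f(t)\|\le R+3m|t-t'|,\qquad \tfrac12|t-t'|\le R+\epsilon_j\|\xi_f(t)\| .
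$$

The second inequality uses the coordinate supplied by (F3). Once $\epsilon_j\le1/(12m)$, the two combine to give

$$
|t-t'|+\|\xi_f(t)\|\le CR. \tag{C.1}
$$

By (C.1) and (F4), the arcs $\xi_y([0,1])$ are simple and pairwise disjoint. On their union $A_j$ we may therefore define

$$
\chi_j(\xi_y(t))=y^{(m)}(t)/\theta-y^{(m-1)}(t).
$$

By (F1), $|\chi_j|\le C2^{-\alpha j}$. By (F1), (F2), (F4), (C.1) and the boundedness of $R$,

$$
|\chi_j(\xi_y(t))-\chi_j(\xi_{\bar y}(t'))|
\le|f^{(m)}(t)|+C|t-t'|^\beta+3|\theta-\bar\theta|+R\le CR^\alpha .
$$

Smoothness and (C.1) make $\chi_j$ Lipschitz on each arc. The arcs are compact, disjoint and finite in number, so $\chi_j$ is Lipschitz on $A_j$, with a constant that depends on $j$.

Number the coordinates of $\mathbb R^m$ from $0$ to $m-1$. For large $j$, the slabs

$$
U_j=\{x:|x_0-x_{m-1}-1/j|<j^{-3}\}
$$

are disjoint, and $\operatorname{dist}(A_j,U_j^c)\ge j^{-3}/3\ge2^{-j}$. Set $\chi_j=0$ on $U_j^c$. On $A_j\cup U_j^c$, the function $\chi_j$ then has modulus of continuity $R\mapsto\min(L_jR,CR^\alpha)$, where $L_j<\infty$ and $C$ does not depend on $j$.

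A real function on a subset of a metric space with a concave modulus of continuity extends to the whole space with the same modulus (McShane, 1934). Extend each $\chi_j$ in this way, and set

$$
\phi(x)=(x_{m-1})^+\wedge3+\sum_{j\text{ large}}\chi_j(x).
$$

At most one term of the sum is nonzero at any point, so $\phi$ is $\alpha$-Hölder. Each $y$ solves (1) by construction. It is the unique solution from its initial state because $\phi$ is Lipschitz on the open set $U_j$ containing its arc. Finally, $\theta\in[1,2]$ and $\phi(\xi_y)\in[1/4,3]$. Together with (F1), this gives admissibility with a common $K_0$. ∎

### C.2 Order two

Take the families of constant functions $\mathcal G_j^0=\{0\}$ and $\mathcal G_j^1=\{2^{-j}\}$, with $\delta_j=2^{-j}$. Conditions (F1)–(F4) hold with $\epsilon_j=0$. Choose $j$ with $n^{-1/2}/2<2^{-j}\le n^{-1/2}$. The two mean vectors are at distance at most $1$, so the risk is at least $\delta_j^\alpha/4\ge cn^{-\alpha/2}$.

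### C.3 The families for $m\ge3$

Put $h=2^{-j}$ and $k=2j$. Let $\psi$ be the probability density proportional to $\exp(-1/(x(1-x)))$ on $(0,1)$ and zero elsewhere. It is smooth, symmetric about $1/2$, and increasing on $[0,1/2]$. Since $\alpha<1$, it satisfies $|\psi'|\le C\psi^\alpha$.

Let $B$ be the convolution of $\psi$ with $m-1$ copies of $\mathbf 1_{[0,1]}$. Then $B$ is smooth, nonnegative and supported on $[0,m]$, and $\sum_{i\in\mathbb Z}B(x-i)=1$. For an integer sequence $a=(a_i)_{0\le i\le m+2^j}$, define

$$
F_a(x)=\sum_ia_iB(x-i),\qquad g_a(t)=\frac{h^{m+s}}{k}F_a(m+t/h).
$$

Let $\nabla$ be the backward difference. Differentiation turns each convolution with $\mathbf 1_{[0,1]}$ into a difference. Hence, for integers $i$ and arguments in $[m,m+2^j]$,

$$
F_a^{(m-2)}(i)=(\nabla^{m-2}a)_{i-1},\qquad
F_a^{(m-1)}(x)=(\nabla^{m-1}a)_i\,\psi(x-i)\quad\text{on }[i,i+1]. \tag{C.2}
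$$

For $\nu\in\{0,1\}$, let $\mathcal A^\nu$ be the set of sequences with

$$
a_i\in\{0,\dots,k\},\qquad a_i\equiv\nu\binom{i}{m-2}\pmod2 .
$$

Choose constants $c_a\in(0,h^{m+s+1})$ such that $c_{\bar a}-c_a$ is not a critical value of $g_a-g_{\bar a}$ for any distinct $a,\bar a\in\mathcal A^0\cup\mathcal A^1$. By Sard's theorem, almost every choice works. Set

$$
\mathcal G_j^\nu=\{g_a+c_a:a\in\mathcal A^\nu\},\qquad
\delta_j=\frac{h^{s+2}}{2k},\qquad \epsilon_j=4kh .
$$

We check the conditions of Lemma 8. Let $f$ be the difference of the members indexed by $a\ne\bar a$. Put $F=F_{a-\bar a}$ and $x=m+t/h\in[i,i+1]$.

**(F1).** We have $\|g_a^{(\ell)}\|_\infty\le Ch^{m+s-\ell}$ for $\ell\le m+1$. In particular,

$$
|g_a^{(m)}(t)-g_a^{(m)}(t')|\le Ch^s\big(1\wedge|t-t'|/h\big)\le Ch^{s-\beta}|t-t'|^\beta .
$$

Both bounds in (F1) follow from $s\ge\beta\ge\alpha$.

**(F2).** Put $\lambda=|(\nabla^{m-1}(a-\bar a))_i|/k\le2^{m-1}$. By (C.2),

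$$
|f^{(m-1)}(t)|=\lambda h^{s+1}\psi(x-i),\qquad |f^{(m)}(t)|=\lambda h^s|\psi'(x-i)| .
$$

Since $s\ge\alpha(s+1)$, it follows that $|f^{(m)}|\le C|f^{(m-1)}|^\alpha$.

**(F3).** Let $x_*$ be an integer nearest to $x$. By (C.2), $|F^{(m-1)}|$ is nondecreasing as one moves from $x_*$ to $x$. Therefore

$$
|F^{(m-2)}(x)-F^{(m-2)}(x_*)|\le|F^{(m-1)}(x)| .
$$

The value $F^{(m-2)}(x_*)$ is an integer. The constants $c_a$ do not affect $f^{(m-2)}$, because $m\ge3$.

If that integer is zero, then $|f^{(m-2)}(t)|\le h|f^{(m-1)}(t)|$, which gives (F3). If it is nonzero, then $|F^{(m-2)}(x)|+|F^{(m-1)}(x)|\ge1$, and so

$$
\|\xi_f(t)\|\ge\delta_j. \tag{C.3}
$$

In that case $|f(t)|\le2h^{m+s}\le2h^{s+3}=\epsilon_j\delta_j$, which again gives (F3).

**(F4).** By the choice of the $c_a$, the functions $f$ and $f'$ have no common zero. Next, $\nabla^{m-2}\binom{i}{m-2}=1$. So if $a$ and $\bar a$ belong to different families, then $F^{(m-2)}(x_*)$ is odd, and (C.3) holds at every $t$.

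### C.4 The two families cannot be distinguished

Given a large $n$, let $j$ be the least positive integer with

$$
(m+1)\,n\,2^{-j(2m+2s+1)}\le2j. \tag{C.4}
$$

Then $k\asymp\log n$, $h\asymp(\log n/n)^{1/(2m+2s+1)}$, and $nh\ge1$.

Under hypothesis $\nu$, draw the $a_i$ independently from the $\operatorname{Binomial}(k,1/2)$ law conditioned on the parity required in $\mathcal A^\nu$. Let $P_\nu$ be the resulting law of the data. After subtracting the known samples of $e^t+1/j$, the data are

$$
Xa+c_a\mathbf 1+w,\qquad X_{li}=\frac{h^{m+s}}{k}\,B\Big(m+\frac{l}{nh}-i\Big).
$$

By (C.4), $\sqrt n\,c_a\le\sqrt{kh}$. Deleting the term $c_a\mathbf 1$ therefore changes each law by at most $\sqrt{kh}/2$ in total variation.

The matrix $X$ is nonnegative. Its row sums are at most $h^{m+s}/k$, and its column sums are at most $(mnh+1)h^{m+s}/k$. By the Schur test and (C.4),

$$
\|X\|^2\le(m+1)nh^{2m+2s+1}/k^2\le1/k .
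$$

Hence $Xa+w$ has the law of $X(a+\zeta)+w'$, where $\zeta\sim\mathcal N(0,kI)$ and $w'\sim\mathcal N(0,I-kXX^\intercal)$ are independent of each other and of $a$. By data processing, it suffices to compare the two laws of $a+\zeta$. Both are product measures.

Let $\gamma$ be the $\mathcal N(0,k)$ density. In each coordinate, the two densities are either equal or differ, up to sign, by

$$
2^{1-k}\sum_{q=0}^k(-1)^q\binom kq\gamma(\cdot-q)=2^{1-k}\nabla^k\gamma .
$$

The function $\nabla^k\gamma$ is the convolution of $\gamma^{(k)}$ with a probability density. Let $H_k$ be the probabilists' Hermite polynomial and $Z\sim\mathcal N(0,1)$. Then

$$
\|\nabla^k\gamma\|_{L^1}\le\|\gamma^{(k)}\|_{L^1}=k^{-k/2}\,\mathbb E|H_k(Z)|\le k^{-k/2}\sqrt{k!}\le1 .
$$

Each coordinate thus contributes at most $2^{-k}=4^{-j}$ to the total variation. For large $n$,

$$
\operatorname{TV}(P_0,P_1)\le(m+1+2^j)\,4^{-j}+\sqrt{kh}\le\tfrac12 .
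$$

The two parameters differ by $\delta_j^\alpha$, so the minimax risk is at least

$$
\frac14\Big(\frac{h^{s+2}}{2k}\Big)^\alpha\ge c\,r_n(\log n)^{-\alpha}.
$$

This proves Theorem 3. ∎
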